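# GRAPH PARTITIONING AND THE LOCAL MINIMIZERS OF EXACT CONTINUOUS FORMULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A lower bound is given for the number of local minimizers in exact continuous formulations of min-cut graph partitioning on $n$ vertices, with size constraints that permit a bisection. The cost may be any $C^2$ function that is affine in the edge weights. The feasible set does not depend on the weights; it is either a polyhedron or is defined by smooth constraints with independent active gradients. Suppose that the formulation has polynomial size, is exact for weights of magnitude up to $\log^2 n$, and is nondegenerate. For independent standard normal weights, it then has at least $e^{(\kappa-o(1))n}$ local minimizers with high probability, where $\kappa=0.1992\ldots$. The quadratic program of Hager and Krylyuk attains this exponent. Given a wider range of exactness, the bound extends to size $\exp(o(n^{1/3}))$ for polyhedra and to size $\exp(o(n))$ for independent gradients. The last restriction is best possible for cuts without size constraints. Without nondegeneracy, the bound counts points satisfying the weak second-order optimality conditions.

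**Key words.** graph partitioning, max-cut, quadratic programming, local minimizers, extended formulations, overparametrization

**AMS subject classifications.** 90C35, 90C26, 90C20, 60B20

## 1. Introduction.

This paper asks how few local minimizers an exact continuous formulation of graph partitioning can have. Let $A$ be the matrix of edge weights of a graph with $n$ vertices. Hager and Krylyuk [14] showed that when $s\ge\max a_{ij}$, the weight of a minimum bisection is the optimal value of

$$
\text{minimize }\ (\mathbf 1-x)^{\mathsf T}(A+sI)x\quad\text{subject to }\ \mathbf 0\le x\le \mathbf 1,\ \ \mathbf 1^{\mathsf T}x=n/2. \tag{1}
$$

Their purpose was to obtain exactness while creating few local minimizers. On a test graph with 20 vertices, the count fell from 184756 to 2334 as $s$ decreased. One might hope to reduce it much further with extra variables, cutting planes, penalties of higher degree, or a nonlinear parametrization.

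We show that, on a graph with standard normal weights, these devices cannot improve the exponential growth rate. We consider smooth formulations whose cost is affine in $A$, whose constraints are linear or have independent active gradients, and which are exact for weights of magnitude up to $\log^2 n$. With high probability, a nondegenerate formulation of this kind with polynomial size has at least $e^{(\kappa-o(1))n}$ local minimizers, where $\kappa=0.1992\ldots$. The program (1) with $s=\log^2n$ has $e^{(\kappa+o(1))n}$.

If the active gradients are independent and the formulation is exact for all weights, then the lower bound persists with any subexponential number of variables. For cuts without size constraints, $e^{\epsilon n}$ variables do reduce the exponent of the number of locally minimal values. No complexity hypothesis is used, and the cost function need not be efficiently computable.

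Four lines of earlier work are related to this question:

(a) Size bounds for convex formulations begin with Yannakakis [26] and include the bounds for linear and semidefinite descriptions of the cut polytope in [11] and [17]. They do not restrict nonconvex programs such as (1).

(b) Landscapes of particular formulations are studied in [3], [4], [14], and [16]. Banerjee, Mahapatra, and Chaudhury [4] match the local minimizers of a penalized program with the cuts that no single vertex move improves. Lee et al. [16] remove all local traps for max-cut using $2^{n-1}-1$ parameters. They also show that, unless P = NP, polynomially many parameters cannot do so within their family of commuting circuits.

(c) General results on local minimizers include the NP-hardness of finding one in a quadratic program [2]. Levin, Kileel, and Boumal [18] characterize the parametrizations that preserve local minimizers or stationary points.

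(d) The cuts of a random graph that no single vertex move improves were counted by Tanaka and Edwards [24] and Bray and Moore [6], and rigorously, in expectation, by Addario-Berry et al. [1]. This is the origin of $\kappa$. Second moment calculations appear in [7], [13], and [19].

Our contribution is to show that the count in (d), which describes the simplest local search, is a lower bound for the whole class of formulations. Exactness forces the Hessians associated with the edges to obey matrix versions of the triangle and negative type inequalities, up to a penalty term. We deduce a variance bound that does not depend on the order of these Hessians. For degenerate vertices of a polyhedron, we adapt an argument of Fawzi [10], which builds on Klartag and Regev [15].

The paper is organized as follows. Section 2 defines the formulations and states the main theorem. Section 3 gives two Gaussian width estimates. In section 4 they are applied to the optimality conditions at a stable partition. Section 5 counts stable partitions and completes the proof. Section 6 shows that the result is sharp, and section 7 gives some generalizations.

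## 2. Exact formulations.

Throughout, $n$ is even and tends to infinity, and "with high probability" means with probability tending to 1. A *weight matrix* is a real symmetric $n\times n$ matrix with zero diagonal. It is *Gaussian* if the entries above the diagonal are independent standard normal variables. We write $|A|=\max|a_{ij}|$, $\langle P,M\rangle=\sum_{i,j}P_{ij}M_{ij}$, and $\|A\|_F^2=\langle A,A\rangle$. The letters $C,c$ denote positive constants that may change from line to line.

A partition is a vector $\sigma\in\{-1,1\}^n$, and its weight is

$$
\operatorname{cut}(\sigma;A)=\tfrac12\sum_{i<j}a_{ij}(1-\sigma_i\sigma_j).
$$

Given integers $l\le n/2\le u$, let $\operatorname{opt}(A)$ be the least weight of a partition with between $l$ and $u$ negative entries. Minimum bisection is the case $l=u=n/2$. The case $l=0$, $u=n$ is max-cut with weights $-A$.

A *formulation* is a problem

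$$
\text{minimize }\ f(x;A)=f_0(x)+\sum_{i<j}a_{ij}f_{ij}(x)\quad\text{subject to }\ x\in K, \tag{2}
$$

where $K$, $f_0$, and $f_{ij}$ do not depend on $A$, and the functions are $C^2$ near $K$. It is *exact with range* $B\in(0,\infty]$ if the minimum is attained and equals $\operatorname{opt}(A)$ whenever $|A|\le B$. It has *size* $N\ge n$ if there are at most $N$ variables and the constraints are of one of two types:

(L) $K$ is described by linear equations and at most $N$ linear inequalities.

(I) $K$ is described by finitely many $C^2$ equations and inequalities, and the gradients of the active constraints are linearly independent at each feasible point.

In either case, a neighborhood of any $x\in K$ has $C^2$ coordinates $(y,v)$, centered at $x$, in which $K$ becomes $\mathbb R^k\times\mathcal C$. Here $k\le N$, and $\mathcal C$ is a pointed cone described by at most $N$ linear inequalities. For type (I), $\mathcal C$ is an orthant.

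Let $F(y,v;A)$ be the cost in these coordinates. We call $x$ a *second-order point* if the following hold at the origin:

(S1) $\nabla_yF=0$.

(S2) $\nabla_vF\cdot v\ge0$ for all $v\in\mathcal C$.

(S3) $\nabla^2_{yy}F\succeq0$.

These are the first-order conditions together with the weak second-order necessary condition. Every local minimizer satisfies them.

A global minimizer is *nondegenerate* if it satisfies strict complementarity and quadratic growth. That is, (S2) is strict for $v\ne0$, and for some $c>0$ and all $y$ near $0$,

$$
F(y,0;A)-F(0,0;A)\ge c\operatorname{dist}(y,Y)^2,\qquad Y=\{y:F(y,0;A)=F(0,0;A)\}. \tag{3}
$$

Nonisolated minimizers, such as those produced by a symmetry, are allowed. The formulation is *nondegenerate* if the matrices $A$ that have a nondegenerate global minimizer are dense in $\{|A|<B\}$.

Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and define

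$$
\kappa(\gamma)=\log2+\max_t\{\log\Phi(t-\gamma)-t^2/2\}. \tag{4}
$$

For $\gamma=0$, the maximizer is the solution $t_0=0.5060\ldots$ of $t=\phi(t)/\Phi(t)$, and $\kappa=\kappa(0)=0.1992\ldots$.

**THEOREM 2.1.** *Consider a sequence of formulations* (2), *of size $N$ and exact with range $B$, that satisfies one of the following conditions:*

(H1) *The constraints are of type* (L) *or* (I), *and $(\log N)^{3/2}=o(\min\{B,\sqrt n\})$.*

(H2) *The constraints are of type* (I), *$B\ge n^{3/2}$, and $\log N=o(n)$.*

*Let $A$ be Gaussian and fix $\epsilon>0$. With high probability,* (2) *has at least $e^{(\kappa-\epsilon)n}$ second-order points whose values are distinct and lie within $\epsilon n^{3/2}$ of $-\frac12t_0n^{3/2}$. If the formulations are nondegenerate, then these points can be taken to be local minimizers.*

These values are about $-0.253\,n^{3/2}$. In comparison, $n^{-3/2}\operatorname{opt}(A)$ converges to a constant whose numerical value is about $-0.38$ (see [8], [23]).

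The proof is completed in section 5. We begin by showing that exactness supplies a feasible point for each bisection.

**LEMMA 2.2.** *If* (2) *is exact, then for each bisection $\sigma$ there is a point $x_\sigma\in K$ such that, for every $A$, we have $f(x_\sigma;A)=\operatorname{cut}(\sigma;A)$ and* (S1) *holds at $x_\sigma$. If the formulation is nondegenerate, then $x_\sigma$ can be chosen to be a local minimizer for almost every $A$ for which it is a second-order point.*

*Proof.* Let $\Omega$ be the set of $A$ with $|A|<B$ for which $\pm\sigma$ have strictly smaller weight than all other partitions. This set is open. It contains the weight matrix with off-diagonal entries $\eta\sigma_i\sigma_j$ for small $\eta>0$. Choose $A^\circ\in\Omega$ and a global minimizer $x_\sigma$ for $A^\circ$. If the formulation is nondegenerate, choose them so that $x_\sigma$ is nondegenerate.

Let $x$ be any global minimizer for $A^\circ$. The affine function $f(x;\cdot)-\operatorname{cut}(\sigma;\cdot)$ is nonnegative on $\Omega$ and vanishes at $A^\circ$, so it vanishes identically. In particular, $x$ is a global minimizer for every $A\in\Omega$. Take coordinates at $x_\sigma$, and let $Y$ be the set in (3) for $A^\circ$. For $y\in Y$, we obtain

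$$
F(y,0;A)=\operatorname{cut}(\sigma;A),\qquad \nabla_yF(y,0;A)=0. \tag{5}
$$

These identities hold for $A\in\Omega$ and therefore, being affine in $A$, for every $A$.

The set of $A$ for which $x_\sigma$ is a second-order point is convex, so its boundary has measure zero. An interior point can be written $A=(1-\eta)A'+\eta A^\circ$, with $A'$ in the set and $0<\eta<1$. In the nondegenerate case, (S2) is therefore strict for $A$, and the Hessians in (S3) satisfy $H_A\succeq\eta H_{A^\circ}$.

For $y$ near $0$, let $y'$ be a nearest point of $Y$. By (5),

$$
F(y,0;A)-\operatorname{cut}(\sigma;A)=\tfrac12(y-y')^{\mathsf T}H_A(y-y')+o(\|y-y'\|^2).
$$

The same expansion holds for $A^\circ$. Hence, by (3), the right side is at least $(\eta c-o(1))\|y-y'\|^2\ge0$. Finally, strictness in (S2) gives $F(y,v;A)\ge F(y,0;A)$ for small $y$ and small $v\in\mathcal C$. ∎

## 3. Two width estimates.

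Let $\mathcal P$ be the cone of symmetric $n\times n$ matrices $P$ such that $\mathbf 1_T^{\mathsf T}P\mathbf 1_T\ge0$ for every vertex set $T$, where $\mathbf 1_T$ is the indicator vector. It contains the positive semidefinite matrices and the nonnegative matrices. Define

$$
\nu(P)=3\max_{i\ne j}|P_{ij}|+\frac2n\max_i|P_{ii}|.
$$

In this section, $\mathcal K$ is a convex cone, $M$ is a linear map into the symmetric $n\times n$ matrices, $\tau$ is a linear functional, and $0\le\delta\le n$. We assume that, at every point of $\mathcal K$,

$$
\tau\ge0,\qquad \operatorname{tr}M\le\tau,\qquad \langle P,M\rangle+\delta\,\nu(P)\,\tau\ge0\quad\text{for all }P\in\mathcal P. \tag{6}
$$

Section 4 derives (6) from exactness. For a weight matrix $G$, let

$$
\Psi(G)=\min\{t\ge0:\ \langle G,M\rangle\le t\tau\text{ on }\mathcal K\}.
$$

The function $\Psi$ is subadditive and positively homogeneous. Taking $P=\|G\|_FI-G$ in (6) gives

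$$
\Psi(G)\le\|G\|_F+5\delta|G|. \tag{7}
$$

We estimate $\mathbb E\Psi(G)$ for Gaussian $G$. The proof of the first lemma follows [10, section 4].

**LEMMA 3.1.** *If $\mathcal K$ is described by at most $N$ linear inequalities, where $N\ge n$, then*

$$
\mathbb E\Psi(G)\le C(1+\delta)(\log N)^{3/2}.
$$

*Proof.* Let the inequalities be $b_k\ge0$, and let $\zeta$ be uniform on $\{-1,1\}^n$. Applying (6) to $\zeta\zeta^{\mathsf T}$ and to $nI-\zeta\zeta^{\mathsf T}$ gives

$$
0\le\zeta^{\mathsf T}M\zeta+5\delta\tau\le(n+10\delta)\tau\quad\text{on }\mathcal K.
$$

By Farkas' lemma, there are multipliers $\mu_k(\zeta)\ge0$ with

$$
\zeta^{\mathsf T}M\zeta+5\delta\tau=\sum_k\mu_k(\zeta)\,b_k. \tag{8}
$$

Discard the indices for which $\mu_k$ vanishes identically, and rescale the $b_k$ so that $\mathbb E\mu_k=1$. Put $L_k=\max\mu_k\ge1$. On $\mathcal K$, we have

$$
\sum_kb_k\le(1+5\delta)\tau,\qquad b_k\le(n+10\delta)\tau/L_k. \tag{9}
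$$

Multiply (8) by $\sum_{i<j}g_{ij}\zeta_i\zeta_j$ and average over $\zeta$. The result is

$$
\langle G,M\rangle=\sum_kb_kX_k,\qquad X_k=\sum_{i<j}g_{ij}\,\mathbb E_\zeta[\mu_k\zeta_i\zeta_j].
$$

A quadratic polynomial $q(\zeta)$ satisfies the hypercontractive inequality $\|q\|_p\le(p-1)\|q\|_2$ for $p\ge2$ (see [20, Chapter 9]). With $p=2+\log L_k$, Hölder's inequality gives

$$
\mathbb E[\mu_kq]\le L_k^{1/p}(p-1)\|q\|_2\le e(1+\log L_k)\|q\|_2.
$$

Thus $X_k$ is a centered normal variable with standard deviation at most $e(1+\log L_k)$. By (9),

$$
\Psi(G)\le(1+5\delta)\max_{L_k\le N^2}|X_k|+(n+10\delta)\sum_{L_k>N^2}|X_k|/L_k.
$$

The first term has expectation at most $C(1+\delta)(\log N)^{3/2}$. Since $(1+\log L)/L$ decreases for $L\ge1$, the second has expectation at most $C(1+\delta)\log N$. ∎

For a semidefinite cone, the inequalities in (6) with $P\succeq0$ are insufficient. The identity map on the $n\times n$ semidefinite cone satisfies them, with $\tau$ the trace, yet $\Psi(G)$ is then about $2\sqrt n$. We will combine them with inequalities of triangle type.

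**LEMMA 3.2.** *If $\mathcal K$ is the cone of positive semidefinite matrices of some order at most $N$, then for each $\alpha\in[1/n,1]$,*

$$
(\mathbb E\Psi(G))^2\le C\left((1+\delta)\alpha n+\frac{\delta}{\alpha}+\delta^2\log n\right)\log(2N).
$$

*Proof.* Identify the functionals $M_{ij}=M_{ji}$ and $\tau$ with symmetric matrices. Then (6) holds in the semidefinite order, with $\operatorname{tr}M$ standing for $\sum_iM_{ii}$. By (7), for $i\neq j$ the matrix $M_{ij}$ lies between two multiples of $\tau$, so it vanishes on the kernel of $\tau$. After restricting to the range of $\tau$ and making a congruence, we may assume that $\tau=I$.

Now $\Psi(G)\le\|2\sum_{i<j}g_{ij}M_{ij}\|$, where the norm is the spectral norm. The inequality for matrix Gaussian series [25, Theorem 4.1.1] gives

$$
(\mathbb E\Psi(G))^2\le2V\log(2N),\qquad V=\Big\|4\sum_{i<j}M_{ij}^2\Big\|. \tag{10}
$$

It remains to bound $V$.

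We first show that, for any vectors $y_1,\dots,y_n$,

$$
\sum_{j\ne k}y_j^{\mathsf T}M_{jk}y_k\le\Lambda\sum_j\|y_j\|^2,\qquad \Lambda=\Big(\frac{\alpha n}2+1\Big)(1+4\delta)+\frac{3\delta}{\alpha}. \tag{11}
$$

Let $S_j=\sum_{k\ne j}M_{jk}$, and let $e_1,\dots,e_n$ be the coordinate vectors. The matrix $I-\frac12\sum_{k\ne j}(e_je_k^{\mathsf T}+e_ke_j^{\mathsf T})$ lies in $\mathcal P$, so (6) gives $S_j\preceq(1+4\delta)I$.

Let $\xi_1,\dots,\xi_n$ be independent, each equal to $1$, $-1$, or $0$ with probabilities $\alpha/2$, $\alpha/2$, and $1-\alpha$. Put $\bar y=\sum_j\xi_jy_j$ and $P_{jk}=\xi_j^2\xi_k^2-\xi_j\xi_k$. The matrix $P$ is nonnegative, has zero diagonal, and satisfies $\nu(P)\le6$. Consequently,

$$
\begin{aligned}
0&\le\mathbb E\,\bar y^{\mathsf T}(\langle P,M\rangle+6\delta I)\bar y\\
&=\alpha^3\sum_{j,k}y_j^{\mathsf T}S_ky_j+2(\alpha^2-\alpha^3)\sum_jy_j^{\mathsf T}S_jy_j-2\alpha^2\sum_{j\ne k}y_j^{\mathsf T}M_{jk}y_k+6\alpha\delta\sum_j\|y_j\|^2.
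\end{aligned}
$$

Inserting the bound on $S_j$ and dividing by $2\alpha^2$ proves (11).

Next we construct a random matrix with variance $V$ whose negative part and third moment are both controlled. Let $d=\lceil1+\delta^2\log n\rceil$, let $\zeta^1,\dots,\zeta^d$ be independent uniform sign vectors, and now set

$$
P=\frac1{\sqrt d}\sum_{r=1}^d\zeta^r(\zeta^r)^{\mathsf T},\qquad X=\sum_{i\ne j}P_{ij}M_{ij}.
$$

Since $P\succeq0$ and $P_{ii}=\sqrt d$, (6) gives $X\succeq-bI$, where $b=\sqrt d+\delta\nu(P)$. Hoeffding's inequality and a union bound give $\mathbb E\max_{i\ne j}|P_{ij}|^3\le C(\log n)^{3/2}$. Therefore

$$
\beta:=(\mathbb Eb^3)^{1/3}\le C\sqrt d.
$$

A product of three factors $\zeta_i\zeta_j$, $i\ne j$, has nonzero expectation only if the three pairs form a triangle. By independence of the $\zeta^r$,

$$
\mathbb EX=0,\qquad \mathbb EX^2=2\sum_{i\ne j}M_{ij}^2,\qquad \mathbb EX^3=\frac8{\sqrt d}\sum_{i,j,k\text{ distinct}}M_{ij}M_{jk}M_{ki}.
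$$

Choose a unit vector $w$ with $V=w^{\mathsf T}(\mathbb EX^2)w=2\sum_{i\ne j}\|M_{ij}w\|^2$. For each $i$, apply (11) with $y_i=0$ and $y_j=M_{ij}w$ for $j\ne i$. Summing over $i$ yields

$$
w^{\mathsf T}(\mathbb EX^3)w\le4\Lambda V/\sqrt d.
$$

Given $X$, select one of its eigenvalues $\lambda$, with probabilities equal to the squared components of $w$ in an orthonormal eigenbasis. Then

$$
\lambda\ge-b,\qquad \mathbb E\lambda=0,\qquad\mathbb E\lambda^2=V,\qquad\mathbb E\lambda^3\le4\Lambda V/\sqrt d.
$$

The positive and negative parts satisfy $\mathbb E\lambda_+=\mathbb E\lambda_-\le\beta$ and $\mathbb E\lambda_+^3\le4\Lambda V/\sqrt d+\beta^3$. By the Cauchy–Schwarz inequality,

$$
V\le\beta^2+\big(\mathbb E\lambda_+\,\mathbb E\lambda_+^3\big)^{1/2}\le2\beta^2+(C\Lambda V)^{1/2}.
$$

Hence $V\le C(d+\Lambda)$, and (10) completes the proof. ∎

## 4. Optimality conditions at stable partitions.

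Moving vertex $i$ to the other side of $\sigma$ increases the weight of the cut by $h_i=\sigma_i(A\sigma)_i$. We call $\sigma$ *$\gamma$-stable* if $h_i\ge\gamma\sqrt n$ for every $i$.

Let $\mathcal A$ be the set of weight matrices with $|A|\le3\sqrt{\log n}$ and $\sum_j|a_{ij}|\le n$ for every $i$. A Gaussian $A$ lies in $\mathcal A$ with high probability.

**THEOREM 4.1.** *Suppose that* (H1) *or* (H2) *holds, let $A$ be Gaussian, and fix $0<\gamma\le1$. For all sufficiently large $n$ and every bisection $\sigma$,*

$$
\mathbb P\{A\in\mathcal A\text{ and }x_\sigma\text{ is not a second-order point}\mid\sigma\text{ is }\gamma\text{-stable}\}\le2e^{-\gamma^2n/32}.
$$

*The threshold for $n$ depends only on $\gamma$ and the sequences $N$ and $B$.*

*Proof.* Decreasing $B$ if necessary, we assume that $B\le n^{3/2}$. Note that $\sqrt{\log n}=o(B)$. The matrix $W$ with entries $w_{ij}=\sigma_i\sigma_ja_{ij}$ is Gaussian and has row sums $h_i$. Moving all vertices of a set $T$ changes the weight of the cut by $\sum_{i\in T,\,j\notin T}w_{ij}$. We call a weight matrix *admissible* if all its cuts have nonnegative weight.

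Condition (S1) holds by Lemma 2.2. Each of (S2) and (S3) has the form

$$
z_0+W\cdot z\ge0\ \text{ on }\mathcal K,\qquad W\cdot z=\sum_{i<j}w_{ij}z_{ij}, \tag{12}
$$

where $z_0$ and $z_{ij}$ are linear functionals that do not depend on $A$. For (S2), $\mathcal K=\mathcal C$. For (S3), $\mathcal K$ is a semidefinite cone. We show that each condition contributes at most $e^{-\gamma^2n/32}$ to the failure probability.

*Consequences of exactness.* If $W$ is admissible and $|W|\le B$, then $x_\sigma$ is a global minimizer, and (12) holds. By scaling, we have on $\mathcal K$

$$
z_0\ge0,\qquad \Gamma\cdot z\ge-|\Gamma|\,z_0/B\quad\text{for every admissible }\Gamma. \tag{13}
$$

Set $z_{ji}=z_{ij}$ and $z_{ii}=0$. Using an averaged form of the covariance map [9], define

$$
\bar z_i=\frac1n\sum_jz_{ij},\qquad M_{ij}=\frac{\bar z_i+\bar z_j-z_{ij}}2,\qquad \tau=\operatorname{tr}M+\frac{z_0}{\sqrt n},\qquad\delta=\frac{2\sqrt n}B.
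$$

If $P$ is symmetric with row sums $p_i$, then

$$
\langle P,M\rangle=\Gamma_P\cdot z,\qquad(\Gamma_P)_{ij}=\frac{p_i+p_j}n-P_{ij}\quad(i\ne j), \tag{14}
$$

and $|\Gamma_P|\le\nu(P)$. This identity holds for any array $z$. When $z$ is the indicator of the edges leaving a set $T$, the formula for $M$ gives

$$
M=\frac{|T^c|}n\mathbf 1_T\mathbf 1_T^{\mathsf T}+\frac{|T|}n\mathbf 1_{T^c}\mathbf 1_{T^c}^{\mathsf T}.
$$

Hence $\Gamma_P$ is admissible for $P\in\mathcal P$. By (13), $\langle P,M\rangle\ge-\nu(P)z_0/B$ on $\mathcal K$. Taking $P=I$ shows that $\tau\ge z_0/(2\sqrt n)\ge0$. Thus $z_0/B\le\delta\tau$, and (6) holds.

It follows that

$$
\mathbb E\Psi(W)=o(\sqrt n). \tag{15}
$$

Under (H1), use Lemma 3.1 for (S2). For (S3), Lemma 3.2 with $\alpha=n^{-1/2}$ gives

$$
(\mathbb E\Psi(W))^2\le C\Big(\sqrt n+\frac nB+\frac{n\log n}{B^2}\Big)\log N=o(n).
$$

Under (H2), we have $\delta=2/n$, and Lemma 3.2 with $\alpha=1/n$ gives $(\mathbb E\Psi(W))^2\le C\log N$. This also covers (S2), since an orthant is the set of diagonals of positive semidefinite matrices.

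*Separation of the row sums.* For $h\in\mathbb R^n$, define the weight matrix

$$
\overline W(h)_{ij}=\frac{h_i+h_j}{n-2}-\frac{\sum_kh_k}{(n-1)(n-2)}\quad(i\ne j). \tag{16}
$$

It has row sums $h_i$ and is orthogonal to every weight matrix with zero row sums. Therefore $W^\perp=W-\overline W(h)$ is the orthogonal projection of $W$ onto the latter matrices, and $W^\perp$ is independent of $h$.

If $T$ has $t$ vertices and omits $k$, then its cut in $\overline W(e_k)$ has weight $t(t-1)/((n-1)(n-2))\ge0$. Hence $\overline W(h)$ is admissible whenever $h\ge0$.

Suppose that $\sigma$ is $\gamma$-stable and $A\in\mathcal A$. The entries of $h'=h-\gamma(n-1)n^{-1/2}\mathbf 1$ lie in $[0,n]$. Thus $|\overline W(h')|\le3$, and (13) gives $\overline W(h')\cdot z\ge-z_0/2$. Every off-diagonal entry of $\overline W(h-h')$ is $\gamma/\sqrt n$, and $\sum_{i<j}z_{ij}=\frac n2\operatorname{tr}M$. Also, $W^\perp\cdot z=-\langle W^\perp,M\rangle$ by (14). Since $\gamma\le1$, we obtain

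$$
z_0+W\cdot z\ \ge\ \frac{z_0}2+\frac{\gamma\sqrt n}2\operatorname{tr}M-\langle W^\perp,M\rangle\ \ge\ \Big(\frac{\gamma\sqrt n}2-\Psi(W^\perp)\Big)\tau. \tag{17}
$$

*Concentration.* By the inequalities of Jensen and Markov, $W^\perp$ lies with probability at least $1/2$ in

$$
\mathcal G=\{G:\ G\mathbf 1=0,\ \ \Psi(G)\le4\,\mathbb E\Psi(W),\ \ |G|\le4\,\mathbb E|W|\}.
$$

A standard Gaussian vector is farther than $t$ from a set of measure at least $1/2$ with probability at most $e^{-t^2/2}$ (see [5, Chapter 10]). Take $t=\gamma\sqrt n/4$. Outside an event of probability at most $e^{-\gamma^2n/32}$, which is independent of $h$, we can write

$$
W^\perp=G+G',\qquad G\in\mathcal G,\qquad\|G'\|_F\le\sqrt2\,\gamma\sqrt n/4.
$$

If $A\in\mathcal A$ and $\sigma$ is $\gamma$-stable, then $|W^\perp|$, $|G|$, and $|G'|$ are all $O(\sqrt{\log n})$. By (7) and (15),

$$
\Psi(W^\perp)\le o(\sqrt n)+\frac{\sqrt2}4\gamma\sqrt n+C\delta\sqrt{\log n}\le\frac{\gamma\sqrt n}2
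$$

for large $n$. Now (17) implies (12). ∎

## 5. The number of stable partitions.

To apply Theorem 4.1, we need a count that holds with high probability and has a margin at every vertex. The exponent is classical (see [1], [6], [24]). We include a proof of the form that we need. As in [7], [13], and [19], it uses the second moment, which we combine with concentration in the manner of Frieze [12].

**PROPOSITION 5.1.** *Let $A$ be Gaussian and fix $\gamma\ge0$. The expected number of $\gamma$-stable partitions is at most $e^{(\kappa(\gamma)+o(1))n}$. There is an absolute constant $\gamma_0\in(0,1)$ such that, if $\gamma<\gamma_0$, then with high probability there are at least $e^{(\kappa(\gamma)-o(1))n}$ bisections that are $\gamma$-stable.*

*Proof.* Obtain $\hat A$ from $A$ by placing independent $N(0,2)$ variables on the diagonal, and let $\hat h_i=\sigma_i(\hat A\sigma)_i$. With high probability, and independently of $A$, these variables have magnitude at most $\log n$. Passing between $A$ and $\hat A$ therefore changes stability thresholds by $o(1)$. Since $\kappa(\cdot)$ is continuous, it suffices to work with $\hat A$.

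*First moment.* The vector $\hat h/\sqrt n$ has covariance $I+\mathbf 1\mathbf 1^{\mathsf T}/n$. Hence we can represent it as

$$
\hat h_i/\sqrt n=\xi_i+t, \tag{18}
$$

with independent $\xi_i\sim N(0,1)$ and $t\sim N(0,1/n)$. The probability of $\gamma$-stability is $p_\gamma=\mathbb E\,\Phi(t-\gamma)^n$. The function maximized in (4) has second derivative in $[-2,-1]$, so

$$
2^{-1/2}e^{n\kappa(\gamma)}\le2^np_\gamma\le e^{n\kappa(\gamma)}. \tag{19}
$$

This holds for every real $\gamma$ and proves the first assertion.

*Second moment.* Suppose that $\sigma$ and $\sigma'$ agree exactly on a set $U$ of $\alpha n$ vertices, where $0<\alpha<1$. Their overlap is $\rho=\sigma^{\mathsf T}\sigma'/n=2\alpha-1$. By changing signs, we may take $\sigma=\mathbf 1$.

Write $\hat h_i/\sqrt n=a_i+b_i$, where $a_i$ is the contribution from the class ($U$ or $U^c$) containing $i$. Both partitions are $\gamma$-stable exactly when $a_i\ge\gamma+|b_i|$ for all $i$.

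The two diagonal blocks of $\hat A$ are independent of each other and of the $U\times U^c$ block. For the latter block, the centered row sums, the centered column sums, and the total are independent. The conditional probability of our event is an even function of this total. It is also log-concave, since marginals of log-concave functions are log-concave [21]. Hence it is largest when the total is zero, and then it factors into a probability for $U$ and one for $U^c$.

The factor for $U$ is $\mathbb P\{a_i\ge\gamma+|b_i-\bar b|\text{ for }i\in U\}$, where $\bar b$ is the mean of the $b_i$ over $U$. This mean is independent of the $b_i-\bar b$, and $\mathbb P\{|\bar b|\le1/n\}\ge1/(2n)$. On $U$, the $b_i$ are independent $N(0,1-\alpha)$ variables, and $a_i$ can be represented as $\sqrt\alpha\,\xi_i+t$. The factor is therefore at most

$$
2n\,\mathbb E\,Q_\rho(t+1/n-\gamma)^{\alpha n}, \tag{20}
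$$

where $Q_\rho(x)$ is the probability that two standard normal variables with correlation $\rho$ are both at most $x$.

Let $m$ be the maximizer in (4) and put $x=m-\gamma$, so that $m=\phi(x)/\Phi(x)$. For small $\gamma$, both $m$ and $x$ are close to $t_0$. Define

$$
R(\rho)=\frac{Q_\rho(x)}{\Phi(x)^2},\qquad S(\rho)=\frac{1+\rho}{\Phi(x)}\,\Phi\Big(x\sqrt{\tfrac{1-\rho}{1+\rho}}\Big),\qquad \lambda_\rho=\frac{\alpha Q_\rho'(x)}{Q_\rho(x)}=m\frac{S(\rho)}{R(\rho)}.
$$

Bounding the concave function $\log Q_\rho$ by its tangent at $x$ shows that (20) is at most

$$
2n\,e^{\lambda_\rho}\exp\Big(n\big[\alpha\log Q_\rho(x)-\tfrac12m^2+\tfrac12(\lambda_\rho-m)^2\big]\Big). \tag{21}
$$

The factor for $U^c$ has the same bound with $-\rho$ and $1-\alpha$ in place of $\rho$ and $\alpha$.

The Hermite expansion of the indicator of $(-\infty,x]$ gives $R(\rho)=1+\sum_{j\ge1}r_j\rho^j$, where

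$$
r_j\ge0,\qquad r_1=m^2,\qquad r_2=\tfrac12m^2x^2,\qquad r:=\sum_jr_j=\frac1{\Phi(x)}-1.
$$

For small $\gamma$, we have $r<1-mx$, since at $\gamma=0$ these numbers are $0.441\ldots$ and $0.743\ldots$. Also, $\Phi$ is concave on $[0,\infty)$, and its tangent at $x$ gives

$$
S(\rho)\le1+(1-mx)\rho\qquad(-1<\rho<1).
$$

By symmetry, assume that $\rho\ge0$. Concavity and the inequality $\sqrt{(1-\rho)/(1+\rho)}\ge1-\rho$ give

$$
S(\rho)\ge(1+\rho)\Big(1-\rho+\frac{\rho}{2\Phi(x)}\Big)\ge1+r\rho\ge R(\rho)\ge1+m^2\rho.
$$

The second inequality compares a concave quadratic with its chord on $[0,1]$. Since $Q_\rho(x)$ increases with $\rho$, we also have

$$
1-\rho\le S(-\rho)\le1-r\rho\le R(-\rho)\le1.
$$

Consequently,

$$
|\lambda_\rho-m|\le m(1-mx-m^2)\rho,\qquad|\lambda_{-\rho}-m|\le m\rho.
$$

Finally, the inequality $\log R\le R-1$ yields

$$
\alpha\log R(\rho)+(1-\alpha)\log R(-\rho)\le(r_1+r_2)\rho^2+(r-r_1-r_2)\rho^4.
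$$

At $\gamma=0$, the resulting coefficients are

$$
r_1+r_2+\tfrac12m^2\big(1+(1-mx-m^2)^2\big)=0.447\ldots,\qquad r-r_1-r_2=0.152\ldots.
$$

By continuity, for $\gamma$ less than some $\gamma_0>0$ the product of the two bounds (21) is at most

$$
Cn^24^{-n}\exp\big(n[2\kappa(\gamma)+0.45\rho^2+0.155\rho^4]\big).
$$

By the entropy bound for binomial coefficients, at most $4^n\exp(-n[\rho^2/2+\rho^4/12+\rho^6/30])$ ordered pairs have overlap $\rho$. On $[-1,1]$, this last polynomial exceeds $0.45\rho^2+0.155\rho^4$ by at least $\rho^2/100$. Thus the expected number of $\gamma$-stable pairs with overlap $\rho$ is at most

$$
Cn^2\exp\big(n[2\kappa(\gamma)-\rho^2/100]\big). \tag{22}
$$

We take $\gamma_0$ small enough that $\kappa(\gamma_0)>1/100$. Then (22) also holds for $\rho=\pm1$, by (19).

*High probability.* By (19), the expected number of $\gamma$-stable bisections is at least $e^{n\kappa(\gamma)}/(2n)$. By (22) and the Paley–Zygmund inequality, their number is at least $e^{n\kappa(\gamma)}/(4n)$ with probability at least $cn^{-5}$. The expected number of pairs with $|\rho|>n^{-1/4}$ is at most $Cn^3e^{2n\kappa(\gamma)-\sqrt n/100}$.

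Hence, with probability at least $n^{-6}$, the set $\mathcal S$ of $\gamma$-stable bisections has at least $e^{n\kappa(\gamma)}/(4n)$ elements and mean squared overlap at most $2n^{-1/2}$. By Gaussian isoperimetry, with high probability $\hat A=\hat A'+\Delta$, where $\hat A'$ has such a set $\mathcal S$ and $\|\Delta\|_F\le\log n$.

The average of $\sigma\sigma^{\mathsf T}$ over $\mathcal S$ has Frobenius norm at most $2n^{3/4}$. It follows that

$$
\frac1{|\mathcal S|}\sum_{\sigma\in\mathcal S}\|\Delta\sigma\|^2\le2n^{3/4}\log^2n.
$$

At least half of the elements of $\mathcal S$ therefore satisfy $\|\Delta\sigma\|\le2n^{3/8}\log n=o(\sqrt n)$. For any fixed $\gamma'<\gamma$, they are $\gamma'$-stable for $\hat A$. Letting $\gamma$ decrease to $\gamma'$ proves the assertion for $\gamma'$. ∎

*Proof of Theorem* 2.1. We may assume that $\epsilon$ is small. By [1, Theorem 1],

$$
\mathbb P\Big\{\Big|n^{-3/2}\sum_{i<j}a_{ij}\sigma_i\sigma_j-t_0\Big|>\epsilon\ \Big|\ \sigma\text{ is }0\text{-stable}\Big\}\le e^{-\epsilon^2n+O(\sqrt n)}. \tag{23}
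$$

Choose $\gamma\in(0,\gamma_0)$ with $\kappa(\gamma)>\kappa-\epsilon^2/2$. With high probability, $A\in\mathcal A$ and there are at least $e^{(\kappa(\gamma)-o(1))n}$ bisections that are $\gamma$-stable.

We discard two groups of them. Those with the deviation in (23) have expected number at most $e^{(\kappa-\epsilon^2+o(1))n}$. Those for which $x_\sigma$ is not a second-order point, counted on the event $A\in\mathcal A$, have expected number at most $e^{(\kappa(\gamma)-\gamma^2/32+o(1))n}$ by Theorem 4.1. Both exponents are smaller than $\kappa(\gamma)$. By Markov's inequality, with high probability at least $2e^{(\kappa-\epsilon)n}$ bisections remain.

Almost surely their weights are distinct, apart from the pairs $\pm\sigma$. Since $\sum_{i<j}a_{ij}=o(n^{3/2})$ with high probability, the weights lie in the stated interval. Lemma 2.2 identifies them with $f(x_\sigma;A)$ and gives the assertion about local minimizers. ∎

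## 6. Two examples.

The first example shows that $\kappa$ cannot be increased.

**THEOREM 6.1.** *Let $l=u=n/2$ and $\log^2n\le s=o(\sqrt n)$. Then* (1) *is a nondegenerate exact formulation satisfying* (H1). *For Gaussian $A$, it has $e^{(\kappa+o(1))n}$ local minimizers with high probability.*

*Proof.* By [14, Theorem 2.1], (1) is exact with range $s$, and all its local minimizers are 0/1 vectors when $|A|<s$. It has type (L) and size $2n$.

For almost every $A$ with $|A|<s$, an optimal vertex of the feasible set has a smaller value than each adjacent vertex. The cost is concave along the edges, whose directions are $e_i-e_j$. Its derivative along each edge leaving the optimal vertex is therefore positive. This proves nondegeneracy, and Theorem 2.1 gives the lower bound.

At a local minimizer $x=(\mathbf 1-\sigma)/2$, the first-order conditions provide a scalar $\lambda$ with $h_i+s+\lambda\sigma_i\ge0$ for every $i$. If $A\in\mathcal A$, then $|\lambda|\le n+s$. Round $\lambda$ to an integer, and set $\theta=(s+1+\log n)/\sqrt n=o(1)$. By (18) and the log-concavity of $\Phi$, the probability for a fixed bisection and a fixed integer $\lambda$ is at most

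$$
2\,\mathbb E\big[\Phi(t+\theta+\lambda/\sqrt n)\,\Phi(t+\theta-\lambda/\sqrt n)\big]^{n/2}\le2\,\mathbb E\,\Phi(t+\theta)^n=2p_{-\theta}.
$$

Sum over $\sigma$ and $\lambda$, and apply (19) and Markov's inequality. ∎

For the second example, take $l=0$ and $u=n$. Given $1\le r<n/2$, introduce a variable $x_T$ for every nonempty set $T$ of at most $r$ vertices, and consider

$$
\text{minimize }\ \frac12\sum_{i<j}a_{ij}\Big(1-\prod_{T:\,|T\cap\{i,j\}|=1}(1-2x_T)\Big)\quad\text{subject to }\ \mathbf 0\le x\le\mathbf 1. \tag{24}
$$

Up to a change of variables, this is the construction of [16]. For $r=1$ the cost is $(\mathbf 1-x)^{\mathsf T}Ax$, as in the max-cut program of [14].

**THEOREM 6.2.** *The formulation* (24) *is of type* (I), *nondegenerate, and exact for all weights. For Gaussian $A$, the following hold:*

(a) *If $r=1$, then with high probability there are $e^{(\kappa+o(1))n}$ local minimizers.*

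(b) *For each $\epsilon>0$, there are $\epsilon'>0$ and $r=r(n)$ such that* (24) *has at most $e^{\epsilon n}$ variables for large $n$, and with high probability its local minimizers take at most $e^{(\kappa-\epsilon')n}$ distinct values.*

*Proof.* At a vertex of the cube, the cost is the weight of the partition $\sigma_i=\prod_{T\ni i}(1-2x_T)$, and every partition occurs. The cost is affine in each variable, so its minimum is attained at a vertex [22]. For almost every $A$, adjacent vertices have different values, which gives nondegeneracy.

The cost is harmonic on each face of the cube. A local minimizer in the relative interior of a face thus forces the cost to be constant on that face. Almost surely, then, each local minimizer is a vertex, and no move of at most $r$ vertices of the graph improves its partition. Part (a) follows from Theorem 2.1 and Proposition 5.1.

For (b), let $r=\lceil\eta n/4\rceil$, where $\eta>0$ is small. In particular, we take $\eta$ small enough that there are at most $e^{\epsilon n}$ variables. Fix $\sigma$ and use the notation of section 4. We bound the probability that no move of at most $r$ vertices improves $\sigma$. This event implies $h\ge0$, and we distinguish three cases.

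First, $\sum_ih_i>2n^{3/2}$ has probability at most $e^{-n}$, since this sum has variance $2n(n-1)$.

Second, suppose that fewer than $r$ indices satisfy $h_i\le\eta\sqrt n$. Give each such index the weight $1/2$, and apply Markov's inequality to the product of the weights. By (18), the probability is at most

$$
2^{r+1}\,\mathbb E\Big[\frac{\Phi(t+o(1))+\Phi(t-\eta+o(1))}2\Big]^n.
$$

The exponential rate of this bound is

$$
\frac{\eta\log2}4+\max_t\Big\{\log\frac{\Phi(t)+\Phi(t-\eta)}2-\frac{t^2}2\Big\}=\kappa-\log2-\Big(\frac{t_0}2-\frac{\log2}4\Big)\eta+o(\eta).
$$

For small $\eta$, it is less than $\kappa-\log2$.

In the remaining case, choose a set $U$ of $r$ indices with $h_i\le\eta\sqrt n$, using only $h$. Let $\Theta(G)=\max_{T\subseteq U}\mathbf 1_T^{\mathsf T}G\mathbf 1_T$. Moving $T$ changes the cut by $\sum_{i\in T}h_i-\mathbf 1_T^{\mathsf T}W\mathbf 1_T$. By (16), the absence of an improving move implies

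$$
\Theta(W^\perp)\le r\eta\sqrt n+3r^2/\sqrt n\le\eta^2n^{3/2}. \tag{25}
$$

For a fixed $U$, we have $\mathbb E\Theta(W)\ge cr^{3/2}$. To see this, let $T$ consist of one half of $U$ together with those vertices of the other half whose total weight to the first half is positive. Unconditionally, each off-diagonal entry of $\overline W(h)$ has variance $2/(n-1)$. Since $\Theta$ is subadditive,

$$
\mathbb E\Theta(W^\perp)\ge cr^{3/2}-2r^2/\sqrt n.
$$

For small $\eta$, this exceeds the right side of (25) by at least $cr^{3/2}/2$. The function $\Theta$ is $r$-Lipschitz in the Frobenius norm, and $W^\perp$ is independent of $h$. By Gaussian concentration, (25) has conditional probability at most $e^{-cr}$. This case contributes at most $e^{-cr}\,\mathbb P\{h\ge0\}$.

All three cases have exponential rate less than $\kappa-\log2$. Summing over $\sigma$ and applying Markov's inequality proves (b). ∎

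Thus the condition $\log N=o(n)$ in (H2) cannot be replaced by $\log N\le\epsilon n$ for any fixed $\epsilon>0$.

## 7. Generalizations.

Theorem 2.1 can be extended or applied in the following ways:

- For bisection, the formulation need not accept negative weights. If it is exact for weights in $[0,2B]$, then adding $B$ to every weight and subtracting $Bn^2/4$ from the cost produces a formulation with range $B$. Under the remaining hypotheses, the theorem applies to independent $N(B,1)$ weights, with the values shifted by $Bn^2/4$.

- Consider a family of probability distributions on $\{-1,1\}^n$, parametrized by $\theta\in\mathbb R^N$, whose pair correlations are $C^2$ in $\theta$. Suppose that for each $\sigma$, some member is concentrated on $\pm\sigma$. The expected cut is then an exact formulation for $l=0$, $u=n$, and all weights. It satisfies (H2) when $\log N=o(n)$. This includes parametrized quantum circuits, commuting or not, that are independent of $A$ and can prepare every basis state.

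- The failure probability in Theorem 4.1 is exponentially small, uniformly over the formulation. In the proof of Theorem 2.1, we may therefore discard every bisection that fails in any one of $e^{o(n)}$ formulations.

The last observation gives the following corollary.

**COROLLARY 7.1.** *Suppose that $e^{o(n)}$ formulations are given, all satisfying* (H1) *or all satisfying* (H2), *with the same $N$ and $B$. With high probability, the conclusion of Theorem* 2.1 *holds for all of them simultaneously. In particular, it holds for a formulation selected from the list after $A$ is known.*

*Remark* 7.1. Some restriction on the constraints is necessary. The linear program over the cut polytope has only $\binom n2$ variables, and all its local minimizers are global. Our results do not cover general semidefinite constraints or formulations that are only approximately exact. They concern the number and the values of the local minimizers, and make no assertion about their basins of attraction.

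## REFERENCES

[1] L. Addario-Berry, L. Devroye, G. Lugosi, and R. I. Oliveira, *Local optima of the Sherrington–Kirkpatrick Hamiltonian*, J. Math. Phys., 60 (2019), 043301; arXiv:1712.07775.

[2] A. A. Ahmadi and J. Zhang, *On the complexity of finding a local minimizer of a quadratic function over a polytope*, Math. Program., 195 (2022), pp. 783–792.

[3] E. R. Anschuetz and B. T. Kiani, *Quantum variational algorithms are swamped with traps*, Nature Commun., 13 (2022), 7760.

[4] D. Banerjee, S. Mahapatra, and K. N. Chaudhury, *Local-minima-preserving continuous relaxation of Ising problems*, arXiv:2606.30333, 2026.

[5] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, Oxford, 2013.

[6] A. J. Bray and M. A. Moore, *Metastable states in spin glasses*, J. Phys. C, 13 (1980), pp. L469–L476.

[7] Y. Dandi, D. Gamarnik, and L. Zdeborová, *Maximally-stable local optima in random graphs and spin glasses: Phase transitions and universality*, arXiv:2305.03591, 2023.

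[8] A. Dembo, A. Montanari, and S. Sen, *Extremal cuts of sparse random graphs*, Ann. Probab., 45 (2017), pp. 1190–1217.

[9] M. M. Deza and M. Laurent, *Geometry of Cuts and Metrics*, Springer, Berlin, 1997.

[10] H. Fawzi, *On polyhedral approximations of the positive semidefinite cone*, Math. Oper. Res., 46 (2021), pp. 1479–1489; arXiv:1811.09649.

[11] S. Fiorini, S. Massar, S. Pokutta, H. R. Tiwary, and R. de Wolf, *Exponential lower bounds for polytopes in combinatorial optimization*, J. ACM, 62 (2015), article 17.

[12] A. M. Frieze, *On the independence number of random graphs*, Discrete Math., 81 (1990), pp. 171–175.

[13] D. Gamarnik and Q. Li, *On the max-cut of sparse random graphs*, Random Structures Algorithms, 52 (2018), pp. 219–262.

[14] W. W. Hager and Y. Krylyuk, *Graph partitioning and continuous quadratic programming*, SIAM J. Discrete Math., 12 (1999), pp. 500–523.

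[15] B. Klartag and O. Regev, *Quantum one-way communication can be exponentially stronger than classical communication*, in Proc. 43rd ACM Symposium on Theory of Computing, 2011, pp. 31–40.

[16] J. Lee, A. B. Magann, H. A. Rabitz, and C. Arenz, *Progress toward favorable landscapes in quantum combinatorial optimization*, Phys. Rev. A, 104 (2021), 032401.

[17] J. R. Lee, P. Raghavendra, and D. Steurer, *Lower bounds on the size of semidefinite programming relaxations*, in Proc. 47th ACM Symposium on Theory of Computing, 2015, pp. 567–576.

[18] E. Levin, J. Kileel, and N. Boumal, *The effect of smooth parametrizations on nonconvex optimization landscapes*, Math. Program., 209 (2025), pp. 63–111.

[19] D. Minzer, A. Sah, and M. Sawhney, *On perfectly friendly bisections of random graphs*, Ann. Probab., 52 (2024).

[20] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, New York, 2014.

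[21] A. Prékopa, *On logarithmic concave measures and functions*, Acta Sci. Math. (Szeged), 34 (1973), pp. 335–343.

[22] I. Rosenberg, *0–1 optimization and nonlinear programming*, Rev. Française Automat. Informat. Recherche Opérationnelle, 6 (1972), pp. 95–97.

[23] M. Talagrand, *The Parisi formula*, Ann. of Math., 163 (2006), pp. 221–263.

[24] F. Tanaka and S. F. Edwards, *Analytic theory of the ground state properties of a spin glass. I. Ising spin glass*, J. Phys. F, 10 (1980), pp. 2769–2778.

[25] J. A. Tropp, *An introduction to matrix concentration inequalities*, Found. Trends Mach. Learn., 8 (2015), pp. 1–230.

[26] M. Yannakakis, *Expressing combinatorial optimization problems by linear programs*, J. Comput. System Sci., 43 (1991), pp. 441–466.
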